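# Calibration for Every Inventory State: The Trade-off Between the Number of Tests and Their Tolerance in Order Fulfillment

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer calibrates its delivery forecasts once and then uses them under many stock patterns and inventory prices. This paper determines how much calibration guarantees that the option selected by the optimizer costs what was forecast, in every inventory state. A calibration requirement is any family of $M$ bounded residual tests, fixed in advance and enforced to tolerance $\alpha$. Consider single-unit orders, $K$ fulfillment options, forecasts on a fixed $L$-point grid containing $1/4$, $1/2$, and $3/4$, and $\alpha\le (KL)^{-2}$. The smallest family that guarantees a small constant error satisfies

$$\log M=\Theta\Big(\sqrt K+\frac{K}{\log(1/\alpha)}\Big).$$

The lower bound is unconditional and allows tests of any form. At inverse-polynomial tolerance it requires $2^{\Omega(K/\log K)}$ tests, whereas approximate-rank arguments give $2^{\Omega(\sqrt K)}$. Tests on small subsets of options attain the bound. For independent and identically distributed orders with randomized delivery records, these tests yield one recalibrated forecast whose regret against all index policies, including bid-price policies, is bounded for every horizon and initial inventory.

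## 1. Introduction

Order fulfillment systems separate prediction from optimization. A forecasting model estimates the cost of each pairing of a location and a carrier. An optimizer then removes the locations that are out of stock, adds an opportunity cost to the others, and selects the cheapest option. The orders that an option receives thus depend on the inventory and on the forecasts of all its competitors. Errors that cancel over all orders need not cancel over the orders that the option wins.

Ye, Hijazi, and Van Hentenryck (2026) calibrate such forecasts by conformal methods and report lower simulated costs with an unchanged optimizer. Their regret bounds cover one decision and require accuracy at the current order, and they show that marginal calibration does not supply this accuracy. They leave two problems open: calibrating forecasts for expected costs, and bounding regret along the sequence of decisions. Together these problems raise a design question. What must be required of a forecast, before the inventory is known, for the optimizer to rely on it in every state?

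One answer is to test the forecast separately against every stock pattern and price vector, which takes exponentially many tests. Calibrating each option, each pair of options, or a moderate number of Mondrian groups takes few. The question is whether some well-chosen family combines the guarantee of the first approach with the size of the second.

The main contribution is to determine the best possible family up to constants in the exponent. For single-unit orders, a fixed forecast grid containing $1/4$, $1/2$, and $3/4$, tolerance $\alpha\le(KL)^{-2}$, and $\log M$ at most a small multiple of $K$, the best $M$ tests fixed in advance leave a worst-case error of

$$\exp\Big(-\Theta\Big(\frac{\log M\cdot\min\{\log M,\ \log(1/\alpha)\}}{K}\Big)\Big),$$

up to constant factors. At the tolerances that polynomially many records support, nearly exponentially many tests are needed.

Two further results complete the analysis. The first turns the optimal tests into a recalibration procedure with a regret bound over the whole horizon, for independent and identically distributed (iid) orders and randomized records. The second gives a weaker lower bound for procedures that choose statistical queries adaptively and know the distribution of the forecasts.

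## 2. Related Work

The analysis draws on three literatures. Calibration supplies the question, the approximation of disjunctions supplies the lower-bound tools, and extrapolation from small subsets supplies the upper-bound tools.

### 2.1 Calibration for Decisions

The bias created by optimizing over estimates is known as the optimizer's curse (Smith and Winkler, 2006). Decision calibration removes it by testing residuals on the regions where each action is chosen (Zhao et al., 2021). Weighted calibration allows an arbitrary family of tests (Gopalan et al., 2022), and general algorithms enforce a finite family in time polynomial in its size (Hébert-Johnson et al., 2018; Noarov et al., 2023). Kiyani et al. (2025) derive the minimax decision rule for a given family. The present paper instead optimizes over the family.

Gopalan, Hu, and Rothblum (2024) ask which notions of multiclass calibration are both expressive and efficient. They relate auditing to agnostic learning and show that decision calibration for general losses is hard under a complexity assumption. The bounds here concern the narrower class of decisions generated by stock and prices, and they need no such assumption.

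### 2.2 Approximation of Disjunctions

An option loses when some cheaper option is in stock, which is a disjunction. A linear space that uniformly approximates all disjunctions on $n$ variables has dimension $2^{\Omega(\sqrt n)}$ (Klivans and Sherstov, 2010), and a similar bound holds for correlational statistical queries (Gollakota et al., 2020). These results account for the $\sqrt K$ term above. Trade-offs between degree and coefficient size are known for approximation by polynomials (Chandrasekaran et al., 2014; Bogdanov and Williamson, 2017; Huang and Viola, 2022). The term $K/\log(1/\alpha)$ is a trade-off of this kind for arbitrary functions, and it appears to be new.

The proof combines the pattern matrices of Sherstov (2011) with a dual polynomial in the style of Špalek (2008), and it replaces the usual spectral estimate by a high-moment estimate. Gavinsky et al. (2007) use hypercontractivity in a related way for one-way communication. Feldman, Perkins, and Vempala (2018) use it for planted constraints of fixed arity, and Proposition 5 adapts their argument. The main bound needs an estimate with no loss in the arity, which here grows with $K$.

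### 2.3 Extrapolation from Small Subsets

Intersections of about $\sqrt K$ events approximately determine the probability of a union of $K$ events (Linial and Nisan, 1990). Chierichetti et al. (2024) establish the same threshold for learning random utility models from small menus. Stable extrapolation from random subsets is the subject of lossy population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh, and Wu, 2017). The upper bound below applies the three-lines argument of that literature to forecast errors ordered by rank.

## 3. Problem Setting

### 3.1 Fulfillment Problem

Orders $t=1,\dots,T$ each request one unit. There are $K$ fulfillment options, each drawing on the inventory of a location. Order $t$ has a cost vector $Y_t\in[0,1]^K$, covering shipping and delivery penalties, and a forecast $f_t\in\Lambda^K$. The set $\Lambda\subset[0,1]$ has $L$ elements, as it does after binning or rounding. The pairs $(f_t,Y_t)$ are iid copies of a pair $(f,Y)$ whose coordinates may be arbitrarily dependent.

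After seeing $f_t$, the retailer selects an option in stock or pays a lost-sales penalty $\rho$. For a policy $\pi$, let $C(\pi)$ be the expected total cost, and let $\widehat C(\pi)$ be the same quantity with each delivery charged its forecast cost. The *planning gap*

$$\Gamma(\pi)=\widehat C(\pi)-\min_{\pi'}\widehat C(\pi')$$

measures how well $\pi$ solves the forecast problem.

### 3.2 Index Rules and Selection Bias

An *index rule* $g$ consists of nondecreasing functions $g_a:\Lambda\to\mathbb R\cup\{\infty\}$ and a number $g_\emptyset$. It ranks the options by $g_a(f_a)$ and breaks ties by option number. It selects the first option if that option's index is below $g_\emptyset$, and otherwise loses the sale. Let $z^g(f)\in\{0,1\}^K$ indicate the selection. Index rules cover stock-outs, bid prices, and separate monotone recalibrations of the options.

An *index policy* chooses a feasible index rule for each order from past information. The Bellman policy of the forecast problem is an index policy with $\Gamma=0$, because its index is $f_a$ plus the cost-to-go after using option $a$. The rolling two-stage policy of Ye et al. (2026), evaluated exactly on single-unit orders, has the same form with the expected recourse cost in place of the cost-to-go.

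The *selection bias* of a forecast is

$$\operatorname{Bias}(f,Y)=\sup_g\big|\mathbb E\langle z^g(f),Y-f\rangle\big|.$$

### 3.3 Calibration Problem

A *test* is a function $h:\Lambda^K\to[-1,1]^K$. A forecast *passes* a family $\mathcal H$ at tolerance $\alpha\ge0$ if

$$\big|\mathbb E\langle h(f),Y-f\rangle\big|\le\alpha\qquad\text{for all }h\in\mathcal H.$$

For example, calibration of each option given its own forecast corresponds to $KL$ tests. The best guarantee available from $M$ tests is

$$\varepsilon^*(K,M,\alpha)=\inf_{|\mathcal H|\le M}\ \sup\big\{\operatorname{Bias}(f,Y):(f,Y)\text{ passes }\mathcal H\text{ at tolerance }\alpha\big\}.$$

The family is thus fixed before the distribution. For $M\ge2$ and $0\le\alpha\le1/2$, write

$$\ell=\lceil\log_2M\rceil,\qquad \tau=\min\{\ell,\lceil\log_2(1/\alpha)\rceil\},$$

with $\tau=\ell$ when $\alpha=0$.

## 4. Theoretical Properties

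The first result shows that selection bias controls regret over the horizon. All proofs are in Appendix A.

**Proposition 1 (Horizon regret for any forecast).** *If $\operatorname{Bias}(f,Y)\le\varepsilon$, then for every horizon, initial inventory, and pair of index policies $\widehat\pi$ and $\pi$,*

$$C(\widehat\pi)-C(\pi)\le2\varepsilon T+\Gamma(\widehat\pi).$$

The main result determines how small calibration can make this bias.

**Theorem 1 (Trade-off between size and tolerance).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $\Lambda\supseteq\{1/4,1/2,3/4\}$, $M\ge2$, $\ell\le K/4096$, and $0\le\alpha\le(KL)^{-2}$. Then*

$$c_0\exp\Big(-C_0\frac{\ell\tau}{K}\Big)\le\varepsilon^*(K,M,\alpha)\le C_0\exp\Big(-c_0\frac{\ell\tau}{K\ln^2L}\Big).$$

*In particular, fix such a $\Lambda$ and a target $0<\varepsilon\le1/100$. For large $K$ and all $0\le\alpha\le(KL)^{-2}$, the least $M$ with $\varepsilon^*(K,M,\alpha)\le\varepsilon$ satisfies*

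$$\log M=\Theta\Big(\sqrt K+\frac K{\log(1/\alpha)}\Big).$$

Precision can substitute for tests, but only at a logarithmic rate, and only until $\alpha$ reaches $2^{-\Theta(\sqrt K)}$. The next two subsections state the two sides of the theorem explicitly.

### 4.1 Lower Bound for Arbitrary Tests

**Proposition 2 (Regret of a forecast that passes every test).** *Let $\Lambda\supseteq\{1/4,1/2,3/4\}$, $M\ge2$, $\ell\le K/4096$, and $0\le\alpha\le1/2$. Set $u=\lceil4096\,\ell\tau/K\rceil$. For every family of at most $M$ tests, there is a distribution of $(f,Y)$ that passes at tolerance $\alpha$ and has selection bias at least $8^{-u}/3$. Moreover, with one location per option and $\rho=1$, for every $T$ there is an initial inventory under which the Bellman policy $\widehat\pi$ of the forecast problem and some index policy $\pi$ satisfy*

$$C(\widehat\pi)-C(\pi)\ge 8^{-u}\,T/12 .$$

When $\ell\tau\le K/4096$, the regret is at least $T/96$. In the construction, every option except one is forecast perfectly. The forecast of the remaining option differs from all the others by $1/4$, so the failure does not come from near ties.

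When $\alpha\ge2^{-\ell}$, the proposition also holds for kernel tests. Such a test has coordinates $h_a(f)$ in the unit ball of a Hilbert space and requires $\|\mathbb E\sum_ah_a(f)(Y_a-f_a)\|\le\alpha$. A single kernel test therefore needs tolerance $2^{-\Omega(\sqrt K)}$ to guarantee a small constant bias.

The construction also gives a statement about Boolean functions.

**Corollary 1 (Size and weight of approximations to disjunctions).** *Let $M\ge2$ and $W\ge1$. Suppose that $M$ functions from $\{0,1\}^n$ to $[-1,1]$ have the following property. For every $S\subseteq\{1,\dots,n\}$, the indicator that $x$ vanishes on $S$ is uniformly within $1/20$ of a linear combination of these functions whose coefficients have absolute sum at most $W$. Then*

$$\lceil\log_2M\rceil\cdot\lceil\log_2(100W)\rceil>n/4096.$$

### 4.2 Tests on Small Subsets of Options

The upper bound is stated for general scores and residuals because the recalibration procedure needs this form.

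**Proposition 3 (Bias bound from local tests).** *For every $\Lambda$ and integer $1\le k\le K$, there is a family $\mathcal H_k(\Lambda)$ of at most $M_k=9K^7(30L)^k$ tests with the following properties. Each test has at most one nonzero coordinate and reads at most $k$ scores. If random vectors $x\in\Lambda^K$ and $e\in[-1,1]^K$ satisfy $|\mathbb E\langle h(x),e\rangle|\le\alpha$ for all $h\in\mathcal H_k(\Lambda)$, then every index rule $g$ satisfies*

$$|\mathbb E\langle z^g(x),e\rangle|\le\beta,\qquad\text{where }\ \beta=4\big(kL\alpha+\exp(-k)\big)^{k/(16K)}.$$

Each test examines the error of one option as a function of its rank within a small subset. The proof extrapolates from these ranks to the winner among all $K$ options.

### 4.3 Recalibration for the Whole Horizon

Suppose that each order comes with a base forecast $v\in\Lambda^K$. A *randomized record* contains $v$ and the cost of one option, chosen uniformly and independently of the order.

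**Proposition 4 (Regret bound after recalibration).** *Fix $1\le k\le K$ and $\alpha,\delta\in(0,1)$. There is a procedure that uses*

$$n=O\big(K^3\alpha^{-4}\ln(M_k/(\alpha\delta))\big)$$

*iid randomized records and returns a forecast $f=f(v)$ with at most $L$ levels. Given the tests, its running time is $M_k$ times a polynomial in $n$. With probability at least $1-\delta$,*

$$C(\widehat\pi)-C(\pi)\le T(2\beta+1/L)+\Gamma(\widehat\pi)$$

*holds simultaneously for all horizons, initial inventories, lost-sales penalties, index policies $\widehat\pi$ based on $f$, and index policies $\pi$ based on $v$ or on $f$. Here $\Gamma$ is computed with the forecast $f$.*

The comparison class contains every bid-price policy on the base forecast, before or after any monotone recalibration of the individual options. No accuracy assumption is placed on $v$. For fixed $L$ and a fixed target value of $\beta$, the choices $\alpha=(KL)^{-2}$ and $k=\Theta(K/\log K)$ use polynomially many records and time $2^{O(K/\log K)}$. The choices $k=\Theta(\sqrt K)$ and $\alpha=\exp(-k)/(kL)$ use $2^{O(\sqrt K)}$ records and time.

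### 4.4 Tests Chosen from the Data

Theorem 1 does not cover tests designed from the distribution of the forecasts. The distinction is known to matter: with access to the input distribution, disjunctions can be learned agnostically to constant accuracy in time $2^{\widetilde O(n^{1/3})}$ (Diakonikolas, Kane, and Ren, 2025). At inverse-polynomial tolerance, a nearly exponential barrier nevertheless remains.

A *statistical query* is a function $\phi(f,Y)\in[-1,1]$. An admissible answer is any number within $\alpha$ of its mean.

**Proposition 5 (Lower bound for adaptive queries).** *Let $d\ge1$ be an integer, $0<\alpha\le1$, and*

$$1\le\log_2M\le\Big\lfloor\frac{K-1}{2d}\Big\rfloor(\alpha/2)^{2/d}.$$

*Take $\Lambda=\{1/4,1/2,3/4\}$, one location per option, and $\rho=1$. Consider a procedure that knows the distribution of $f$, makes at most $M$ adaptive statistical queries, is then told the stock pattern, and outputs any decision rule. There are a distribution, a stock pattern, and admissible answers such that, with probability at least $1/4$ over the procedure's randomness, its rule has expected cost per order at least $2^{-d}/8$ above that of some feasible index rule.*

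For tolerance $K^{-c}$ with fixed $c>0$, taking $d=\lceil200c\rceil$ shows that a sufficiently small constant regret, depending on $c$, requires $2^{\Omega(K^{0.99})}$ queries.

### 4.5 Operational Implications

The difficulty comes from calibrating before the inventory is known. Once an index policy and an initial inventory are fixed, let $g_t$ be the random rule used for order $t$, and define $\bar h(x)=T^{-1}\sum_t\mathbb E\,z^{g_t}(x)$. Independence of the orders gives

$$C(\pi)-\widehat C(\pi)=T\,\mathbb E\langle\bar h(f),Y-f\rangle .$$

A single test then verifies the forecast cost of that policy. If the policy does not use delivery outcomes, $\bar h$ can be estimated by simulating it on unlabeled orders. A retailer that wants a guarantee has good reason to let the calibration step see the optimizer and its inventory.

## 5. Conclusions

For single-unit orders and forecasts on a fixed grid, Theorem 1 determines up to constants in the exponent how many fixed tests make a forecast reliable in every inventory state, at each tolerance $\alpha\le(KL)^{-2}$. Tests on small subsets of options are optimal in this sense, and they lead to a regret bound over the whole horizon.

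The results have limitations. They are worst-case statements with unoptimized constants, so they do not contradict gains observed on particular networks. The upper bounds assume iid single-unit orders and compare with index policies rather than with the best policy that uses all order features. Recalibration requires randomized records. Split shipments and the exact trade-off for tests chosen from the data remain open.

## Appendix A. Proofs and Supporting Results

Besides Hoeffding's inequality, the proofs use two classical results.

*Hypercontractivity* (Bonami, 1970; O'Donnell, 2014, Chapters 9 and 10). If $U(\sigma)=\sum_J\widehat U(J)\prod_{i\in J}\sigma_i$ for independent uniform signs $\sigma_i$, then for every real $q\ge2$,

$$\|U\|_q^2\le\sum_J(q-1)^{|J|}\widehat U(J)^2.$$

*Three-lines theorem.* Let $F$ be bounded and holomorphic on a neighborhood of the strip $x_0\le\operatorname{Re}\zeta\le x_1$, with $|F|\le A_i$ on the line $\operatorname{Re}\zeta=x_i$. Then $|F|\le A_0^{1-\lambda}A_1^\lambda$ on the line $\operatorname{Re}\zeta=(1-\lambda)x_0+\lambda x_1$, for $0\le\lambda\le1$.

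### A.1 Proof of Proposition 1

Given the past, an index policy applies a fixed index rule to an independent copy of $(f,Y)$. Each order therefore contributes at most $\varepsilon$ to $|C(\pi)-\widehat C(\pi)|$. It follows that

$$C(\widehat\pi)\le\widehat C(\widehat\pi)+\varepsilon T\le\widehat C(\pi)+\Gamma(\widehat\pi)+\varepsilon T\le C(\pi)+\Gamma(\widehat\pi)+2\varepsilon T.\qquad\square$$

### A.2 Auxiliary Lemmas

Call $\psi:\{0,\dots,m\}\to\mathbb R$ a *witness of order $d$* if $\sum_r|\psi(r)|=1$ and $\sum_r\psi(r)p(r)=0$ for every polynomial $p$ of degree less than $d$. The second condition says that $\sum_r\psi(r)z^r$ vanishes to order at least $d$ at $z=1$.

**Lemma 1 (A witness with large mass at zero).** *For integers $s,u\ge1$ and $m=2s^2u$, there is a witness of order $u(s+1)$ with $\psi(0)\ge8^{-u}$.*

**Proof.** Take the $s+1$ nodes $\{1\}\cup\{2i^2:1\le i\le s\}$. Lagrange interpolation gives $p(0)=\sum_\nu\lambda_\nu p(\nu)$ for $\deg p\le s$, where $\lambda_\nu=\prod_{\nu'\ne\nu}\nu'/(\nu'-\nu)$. Direct computation yields

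$$|\lambda_{2i^2}|=\frac1{2i^2-1}\cdot\frac{2(s!)^2}{(s-i)!\,(s+i)!}\le\frac2{2i^2-1},\qquad \lambda_1=\prod_{i=1}^s\Big(1+\frac1{2i^2-1}\Big).$$

Moreover, $\sum_{i\ge1}(2i^2-1)^{-1}\le1+\frac47(\pi^2/6-1)<1.4$. The coefficients of $P(z)=1-\sum_\nu\lambda_\nu z^\nu$ thus have absolute sum at most $1+2.8+\exp(1.4)<8$.

The polynomial $P$ has degree $2s^2$ and constant term $1$, and it vanishes to order at least $s+1$ at $1$. Let $\psi$ be the coefficient sequence of $P^u$ divided by its absolute sum, which is at most $8^u$. $\square$

Fix a witness $\psi$ of order $d$ on $\{0,\dots,m\}$ and an integer $B\ge1$. Give $\Omega=\{1,\dots,B\}^m\times\{\pm1\}^m$ the uniform measure, with expectation $\mathbb E_\Omega$, and write its points as $(j,w)$. For $y\in\{\pm1\}^m$ with $r$ positive entries, let $\Psi(y)=2^m\psi(r)/\binom mr$. For $\sigma\in\{\pm1\}^{m\times B}$, define

$$D_\sigma(j,w)=\Psi(w_1\sigma_{1,j_1},\dots,w_m\sigma_{m,j_m}),\qquad A_\sigma=\{(j,w):w_b\ne\sigma_{b,j_b}\text{ for all }b\}.$$

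For fixed $\sigma$, the argument of $\Psi$ is uniform on $\{\pm1\}^m$. Writing $\gamma=\psi(0)$ and assuming $\gamma>0$, this gives

$$\mathbb E_\Omega|D_\sigma|=1,\qquad\mathbb E_\Omega[D_\sigma\mathbf 1_{A_\sigma}]=\mathbb E_\Omega[|D_\sigma|\mathbf 1_{A_\sigma}]=\gamma.\tag{A.1}$$

The next lemma shows that a fixed function correlates with $D_\sigma$ for very few $\sigma$. Its bound does not depend on $m$.

**Lemma 2 (High moments of the correlation).** *For $h:\Omega\to\mathbb R$, let $U_h(\sigma)=\mathbb E_\Omega[hD_\sigma]$. For uniform $\sigma$ and $2\le q\le B+1$,*

$$\|U_h\|_q^2\le\Big(\frac{q-1}B\Big)^d\,\mathbb E_\Omega h^2.$$

*The same bound holds for Hilbert-valued $h$, with norms in place of absolute values.*

**Proof.** For $I\subseteq\{1,\dots,m\}$, let $\widehat\Psi(I)$ be the mean of $\Psi(y)\prod_{b\in I}y_b$ over uniform $y$. The mean of $|\Psi|$ is $1$, so $|\widehat\Psi(I)|\le1$. The average of $\prod_{b\in I}y_b$ over the vectors with $r$ positive entries is a polynomial in $r$ of degree at most $|I|$. Indeed, any $i$ specified entries are all positive with probability $\binom ri/\binom mi$. Hence $\widehat\Psi(I)=0$ for $|I|<d$.

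Let $\widehat h_j(I)=\mathbb E_w[h(j,w)\prod_{b\in I}w_b]$. Expanding $\Psi$ gives

$$U_h(\sigma)=\sum_{|I|\ge d}\ \sum_{j_I\in\{1,\dots,B\}^I}\widehat\Psi(I)\,B^{-|I|}\,\mathbb E\big[\widehat h_j(I)\mid j_I\big]\prod_{b\in I}\sigma_{b,j_b}.$$

Distinct pairs $(I,j_I)$ give distinct monomials, of degree $|I|$. By Jensen's inequality, the squared coefficients belonging to a set $I$ sum to at most $B^{-|I|}\,\mathbb E_j\widehat h_j(I)^2$. Hypercontractivity and Parseval's identity now give

$$\|U_h\|_q^2\le\sum_{|I|\ge d}\Big(\frac{q-1}B\Big)^{|I|}\mathbb E_j\widehat h_j(I)^2\le\Big(\frac{q-1}B\Big)^d\mathbb E_\Omega h^2.$$

For Hilbert-valued $h$ with orthonormal coordinates $h_i$, apply this bound to each term of $\|\sum_iU_{h_i}^2\|_{q/2}\le\sum_i\|U_{h_i}\|_q^2$. $\square$

### A.3 Proof of Proposition 2 and Corollary 1

**Fulfillment instance.** Suppose that $2mB+1\le K$. Label one option $0$ and $2mB$ others by triples $(b,i,\pm1)$, with $1\le b\le m$ and $1\le i\le B$.

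A point $(j,w)\in\Omega$ determines a forecast. Option $0$ has forecast $1/2$. The $m$ options $(b,j_b,w_b)$, called *cheap*, have forecast $1/4$. All other options have forecast $3/4$.

Given $D:\Omega\to\mathbb R$ with $\mathbb E_\Omega|D|=1$, draw $(j,w)$ with density $|D|$. Set $Y_0=\mathbf 1\{D>0\}$ and $Y_a=f_a$ for $a\ne0$. For any test $h$, regard its coordinate $h_0$ as a function on $\Omega$. Then

$$\mathbb E\langle h(f),Y-f\rangle=\tfrac12\mathbb E_\Omega[h_0D].\tag{A.2}$$

Given $\sigma$, stock $T$ units at option $0$ and at each option $(b,i,\sigma_{b,i})$, and none elsewhere. No stocked option can run out before the horizon ends, so the Bellman policy $\widehat\pi$ selects the smallest forecast in stock. It selects option $0$ exactly when no cheap option is in stock, which is the event $A_\sigma$.

Let $\pi$ be the same policy with option $0$ excluded. On $A_\sigma$ it pays $3/4$, and elsewhere both policies pay $1/4$. Therefore

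$$\operatorname{Bias}(f,Y)\ge\tfrac12\mathbb E_\Omega[D\mathbf 1_{A_\sigma}],\qquad\frac{C(\widehat\pi)-C(\pi)}T=\tfrac12\mathbb E_\Omega[D\mathbf 1_{A_\sigma}]-\tfrac14\mathbb E_\Omega[|D|\mathbf 1_{A_\sigma}].\tag{A.3}$$

**Parameters.** The assumptions give $1\le u\le\tau\le\ell$. Set

$$s=2\lceil\tau/u\rceil,\qquad m=2s^2u,\qquad d=u(s+1),\qquad B=16\lceil\ell/\tau\rceil.$$

Then $d\ge2\tau+u$, $m\le32\tau^2/u$, and $B\le32\ell/\tau$. Hence $2mB\le2048\,\ell\tau/u\le K/2$, and the instance fits within $K$ options. Use the witness of Lemma 1, for which $\gamma\ge8^{-u}$.

**Case 1: $\alpha\ge2^{-\ell}$.** Here $\tau=\lceil\log_2(1/\alpha)\rceil$, so $2^{-d}\le\alpha$. Take $q=1+B/16$. Lemma 2 gives $\|U_{h_0}\|_q\le4^{-d}$ for each test. Since $dq>\tau\lceil\ell/\tau\rceil\ge\ell$, Markov's inequality yields

$$\mathbb P_\sigma\big(|U_{h_0}(\sigma)|>2^{-d}\big)\le2^{-dq}<2^{-\ell}\le1/M.$$

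Some $\sigma$ therefore satisfies $|U_{h_0}(\sigma)|\le\alpha$ for all the tests. With $D=D_\sigma$, the forecast passes by (A.2). By (A.1) and (A.3), the bias is at least $\gamma/2$ and the regret per order is $\gamma/4$. This case applies unchanged to kernel tests.

**Case 2: $\alpha<2^{-\ell}$.** Here $\tau=\ell$. Let $\Pi$ be the orthogonal projection in $L^2(\Omega)$ onto the span of the functions $h_0$. Applying Lemma 2 with $q=2$ to an orthonormal basis of this span gives

$$\mathbb E_\sigma\|\Pi D_\sigma\|_2^2\le MB^{-d}\le2^{\ell-4d}\le2^{-6u-5}\le\gamma^2/25.$$

The third inequality uses $4d\ge8\ell+4u\ge\ell+6u+5$. Choose $\sigma$ with $\|\Pi D_\sigma\|_1\le\|\Pi D_\sigma\|_2\le\gamma/5$, and set

$$D=(D_\sigma-\Pi D_\sigma)/Z,\qquad Z=\|D_\sigma-\Pi D_\sigma\|_1\in[4/5,6/5].$$

By (A.2), this forecast passes every test exactly. Equation (A.1) gives

$$\mathbb E_\Omega[D\mathbf 1_{A_\sigma}]\ge\frac{4\gamma}{5Z},\qquad\mathbb E_\Omega[|D|\mathbf 1_{A_\sigma}]\le\frac{6\gamma}{5Z}.$$

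By (A.3), the bias is at least $\gamma/3$ and the regret per order is at least $\gamma/(10Z)\ge\gamma/12$. This proves Proposition 2. $\square$

**Proof of Corollary 1.** Suppose that the inequality fails. Take $K=n+1$ and $\alpha=1/(100W)$, so that $\ell\tau\le K/4096$ and $u=1$. Let $x\in\{0,1\}^n$ indicate the cheap options, and use the given functions of $x$ as the coordinates $h_0$.

In both cases above, the construction gives $D$ and $\sigma$ with $\mathbb E_\Omega|D|=1$, with $|\mathbb E_\Omega[h_0D]|\le2\alpha$ for every given function, and with $\mathbb E_\Omega[D\mathbf 1_{A_\sigma}]\ge2\gamma/3\ge1/12$. The event $A_\sigma$ says that $x$ vanishes on the stocked options. Integrating its assumed approximation against $D$ gives $1/12\le1/20+2W\alpha=7/100$, a contradiction. $\square$

### A.4 Proof of Proposition 3

**Subsets.** Let $\theta=k/(8K)$, and let a random set $S$ contain each option independently with probability $\theta$. Fix an ordering $\kappa$ of the options, with ranks starting at zero. Consider the event that the option of rank $r$ belongs to $S$ and has rank $i$ within $S$. Its probability is

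$$\mu(r,i)=\theta\binom ri\theta^i(1-\theta)^{r-i},\qquad0\le i\le r<K.$$

Replace $S$ by the empty set whenever $|S|>k$. This lowers the probabilities $\mu(r,i)$ by a total of

$$\mathbb E\big[|S|\mathbf 1\{|S|>k\}\big]\le K\theta\,\frac{(K\theta)^k}{k!}\le\frac k8\Big(\frac{\exp(1)}8\Big)^k\le\frac58\exp(-k).$$

Draw $N=\lceil8K^6\exp(2k)\rceil$ independent copies of the truncated set, and let $\widehat\mu_\kappa(r,i)$ be the empirical frequency of the event. By Hoeffding's inequality, each frequency differs from its mean by more than $\exp(-k)/(4K^2)$ with probability at most $2\exp(-K^2)$. There are at most $K^2K!$ triples $(\kappa,r,i)$, and $2K^2K!\exp(-K^2)<1$. Hence there are sets $S_1,\dots,S_N$, each of size at most $k$, such that

$$\sum_{r,i}|\widehat\mu_\kappa(r,i)-\mu(r,i)|\le\exp(-k)\qquad\text{for every ordering }\kappa.\tag{A.4}$$

**Tests.** A test is specified by:

- one of these sets $S$, an option $a\in S$, and a level $y\in\Lambda$;
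- an initial segment $\Lambda_b$ of $\Lambda$, possibly empty, for each $b\in S\setminus\{a\}$;
- signs $\xi_0,\dots,\xi_{k-1}\in\{\pm1\}$.

Its only nonzero coordinate is

$$h_a(x)=\mathbf 1\{x_a=y\}\,\xi_{i(x)},\qquad i(x)=|\{b\in S\setminus\{a\}:x_b\in\Lambda_b\}|.$$

The number of tests is at most $NkL(L+1)^{k-1}2^k\le9K^7(30L)^k$.

**Errors by rank.** Fix an index rule $g$, and let $\kappa$ be the random ordering that it induces. Put $\widetilde e_a=e_a\mathbf 1\{g_a(x_a)<g_\emptyset\}$. Let $a(r)$ be the option of rank $r$, and let $c_r=\mathbb E\,\widetilde e_{a(r)}$. Then $|c_r|\le1$ and $c_0=\mathbb E\langle z^g(x),e\rangle$.

When $x_a=y$, the levels at which option $b$ precedes option $a$ form an initial segment of $\Lambda$, because $g_b$ is nondecreasing. For each listed set $S$ and each choice of signs, the quantity

$$\mathbb E\sum_{a\in S}\xi_{\operatorname{rank}_S(a)}\,\widetilde e_a$$

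is therefore a sum of at most $kL$ test values. Its absolute value is at most $kL\alpha$.

The average of this quantity over the $N$ sets equals $\mathbb E\sum_{r,i}\widehat\mu_\kappa(r,i)\,\xi_i\,\widetilde e_{a(r)}$. Signs with $i\ge k$ may be chosen freely, since $\widehat\mu_\kappa(r,i)=0$ for those $i$. Apply (A.4) inside the expectation, and take $\xi_i$ to be the sign of $\sum_r\mu(r,i)c_r$. This gives

$$\sum_i\Big|\sum_r\mu(r,i)c_r\Big|\le\eta,\qquad\text{where }\eta=kL\alpha+\exp(-k).\tag{A.5}$$

**Extrapolation.** The claim is trivial if $\eta>1$, so assume that $\eta\le1$. Let $G(z)=\sum_rc_rz^r$. The binomial theorem gives

$$\sum_iw^i\sum_r\mu(r,i)c_r=\theta\,G(1-\theta+\theta w).$$

By (A.5), $|G|\le\eta/\theta$ on the circle with center $1-\theta$ and radius $\theta$.

For $\operatorname{Re}\zeta>0$, put $z=(\zeta-1)/(\zeta+1)$ and $F(\zeta)=(1-z)^2G(z)$. Then $1-|z|^2=|1-z|^2\operatorname{Re}\zeta$ and $|G(z)|\le1/(1-|z|)\le2/(1-|z|^2)$. Hence $|F(\zeta)|\le2/\operatorname{Re}\zeta$, which is at most $4$ for $\operatorname{Re}\zeta\ge1/2$.

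Let $R=(1-\theta)/\theta\ge7$. The line $\operatorname{Re}\zeta=R$ maps into the circle above, where $|1-z|\le2\theta$. On this line, $|F|\le4\theta\eta\le\eta$. The three-lines theorem on the strip $1/2\le\operatorname{Re}\zeta\le R$ gives

$$|c_0|=|F(1)|\le4^{1-\lambda}\eta^\lambda,\qquad\lambda=\frac1{2R-1}\ge\frac\theta2=\frac k{16K}.$$

Since $\eta\le1$, it follows that $|c_0|\le\beta$. $\square$

### A.5 Proof of Theorem 1

The lower bound follows from Proposition 2.

For the upper bound, suppose first that $\ell<20\log_2(KL)$. Then $\ell\tau/(K\ln^2L)$ is bounded by an absolute constant, and the bound follows from $\varepsilon^*\le1$.

Otherwise, take $k=\lfloor\ell/(2\log_2(30L))\rfloor$, so that $1\le k\le K$. Then $(30L)^k\le2^{\ell/2}$ and $9K^7\le2^{\ell/2-1}$, which gives $M_k\le M$. Also $kL\alpha\le\sqrt\alpha\le2^{-\tau/4}$, and $k\ge c_1\ell/\ln L$ for an absolute constant $c_1>0$. Hence

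$$kL\alpha+\exp(-k)\le2\exp(-c_2\tau/\ln L)$$

for an absolute constant $c_2>0$. Proposition 3 with $x=f$ and $e=Y-f$ gives the upper bound.

For the last assertion, if $\ell\tau\le K/4096$, then Proposition 2 gives $\varepsilon^*\ge1/24>\varepsilon$. It is therefore necessary that both $\ell^2$ and $\ell\lceil\log_2(1/\alpha)\rceil$ exceed $K/4096$.

Conversely, take $\ell=\lceil C_1(\sqrt K+K/\log_2(1/\alpha))\rceil$ with $C_1\ge1$. Then $\ell\tau\ge C_1K$. For large $K$, also $\ell\le K/4096$, because $\log_2(1/\alpha)\ge2\log_2K$. The upper bound is at most $\varepsilon$ once $C_1$ is large enough in terms of $L$ and $\varepsilon$. $\square$

### A.6 Proof of Proposition 4

The procedure is the iterative correction of Hébert-Johnson et al. (2018), applied to the tests of Proposition 3. It maintains a function $F(v)\in[0,1]^K$, initially equal to $v$. Let $f$ round each coordinate of $F$ to the nearest point of $\Lambda'=\{(i-1/2)/L:1\le i\le L\}$.

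Each round uses fresh records to estimate the correlation of $Y-F$ with every test $h(v)$, $h\in\mathcal H_k(\Lambda)$, and every test $h(f)$, $h\in\mathcal H_k(\Lambda')$. For a test with nonzero coordinate $a$, a record gives the unbiased estimate

$$K\,\mathbf 1\{a\text{ is recorded}\}\,h_a\,(Y_a-F_a)\in[-K,K].$$

Let $J=\lfloor4K/\alpha^2\rfloor+1$, and allow $J$ rounds of $\lceil32K^2\alpha^{-2}\ln(4JM_k/\delta)\rceil$ records each. By Hoeffding's inequality and a union bound, all estimates are within $\alpha/4$ of their means with probability at least $1-\delta$. Assume that this event holds.

If an estimate exceeds $3\alpha/4$ in absolute value, add $(\alpha/2)h_a$ to $F_a$, with the sign of the estimate, and clip to $[0,1]$. The true correlation has that sign and absolute value at least $\alpha/2$. The update thus reduces $\mathbb E\|Y-F\|_2^2$ by at least $\alpha^2/4$. This quantity starts at no more than $K$, so one of the $J$ rounds makes no update. The procedure stops there, and all true correlations are at most $\alpha$. Evaluating $F$ on a record requires replaying at most $J$ updates, which gives the stated running time.

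Apply Proposition 3 with $e=Y-F$, once with $x=v$ and once with $x=f$. Since $\|F-f\|_\infty\le1/(2L)$, every index rule based on $v$ or on $f$ has expected cost within $\beta+1/(2L)$ of its forecast cost under $f$. The argument of Section A.1 completes the proof. $\square$

### A.7 Proof of Proposition 5

Use the instance of Section A.3 with $m=d$, $B=\lfloor(K-1)/(2d)\rfloor$, and $\psi(r)=(-1)^r\binom dr2^{-d}$. This is a witness of order $d$ with $\gamma=2^{-d}$ and $|D_\sigma|\equiv1$. All the instances $\pm D_\sigma$ therefore have the same distribution of $f$. Let the null instance have this distribution of $f$, with $Y_0$ an independent fair bit and $Y_a=f_a$ for $a\ne0$.

For a query $\phi$, let $h:\Omega\to[-1,1]$ be half the difference between its values at $Y_0=1$ and $Y_0=0$. Under $\pm D_\sigma$, the mean of $\phi$ differs from its null mean by $\pm U_h(\sigma)$. Take $q=1+B(\alpha/2)^{2/d}\in[2,B+1]$. Lemma 2 gives $\|U_h\|_q\le\alpha/2$, so

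$$\mathbb P_\sigma(|U_h|>\alpha)\le2^{-q}\le1/(2M).$$

Answer each query with its null mean whenever that answer is admissible, and with its true mean otherwise. Fix the procedure's randomness, and consider the queries that it makes under null answers. For at least half of the patterns $\sigma$, all these answers are admissible under both signs. The procedure then outputs the same rule in both instances.

For such a $\sigma$, let $c^*$ be the expected smallest forecast in stock. The forecast errors in the two instances are opposite, so the rule's two expected costs sum to twice its forecast cost, which is at least $2c^*$. Under $-D_\sigma$, the rule that selects the smallest forecast costs $c^*-\gamma/2$. Under $+D_\sigma$, the rule that excludes option $0$ costs $c^*+\gamma/4$. The two regrets sum to at least $\gamma/4$, and one of them is at least $\gamma/8$.

For every value of its randomness, the procedure thus has regret at least $\gamma/8$ on a quarter of the pairs $(\sigma,\pm)$. Averaging gives one pair on which this happens with probability at least $1/4$. $\square$
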